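# A SHORT PROOF OF THE KUHN–TUCKER CRITERION IN COMPLEX SPACE UNDER SEVEN CONSTRAINT QUALIFICATIONS

Claude

*Autonomous unpublished manuscript*

This note concerns the program

(P) *Minimize* $\operatorname{Re} f(z,\bar z)$ *over all* $z\in X$ *with* $g(z,\bar z)\in S$.

Here $X\subseteq\mathbf C^n$ is open, $S\subseteq\mathbf C^m$ is a polyhedral cone, and $f$ and $g$ map $X\times\overline X$ into $\mathbf C$ and $\mathbf C^m$ respectively.

Duca [5, Theorem 4] proved that the Kuhn–Tucker conditions hold at a local minimum point of (P) if $f$ and $g$ are differentiable at that point, $\operatorname{int}S\ne\emptyset$, and one of seven complex constraint qualifications (CCQ) holds. Three of the seven come with a concavity assumption. We prove the same theorem from one choice: *take a Fritz John multiplier with as many positive components as possible*. If its objective component is zero, all seven conditions fail. The only existence result used is that a nonempty closed set in Euclidean space has a point of least norm.

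Two known devices are combined. Von Stengel [11, Theorem 6] uses a nonnegative relation of maximal support to derive Tucker's theorem [12] from Gordan's; a related argument is in [10, §2.2]. Evtushenko and Tret'yakov [6] obtain the Fritz John condition from the point of least norm in the convex hull of the gradients. The contribution here is the observation that one such construction settles all seven cases.

Section 1 puts the problem in real form, as in Craven and Mond [4]. Section 2 studies the multiplier of largest support. Section 3 lists the qualifications. Section 4 proves the theorem and compares the proof with earlier ones.

## 1. Notation and Preliminaries

We regard $\mathbf C^n$ and $\mathbf C^m$ as real Euclidean spaces with the product $x\cdot y=\operatorname{Re}\langle x,y\rangle=\operatorname{Re}(y^Hx)$. The polar of a set $M$ is $M^*=\{v : s\cdot v\ge0\text{ for all }s\in M\}$. Write

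$$S=\bigcap_{k=1}^pH_k,\qquad H_k=\{s\in\mathbf C^m: s\cdot u_k\ge0\},\qquad u_k\neq0 .$$

If $s\in\operatorname{int}S$ and $v\in\mathbf C^m$, then $s-\varepsilon v\in S$ for small $\varepsilon>0$. Hence

$$s\cdot v>0\quad\text{whenever } s\in\operatorname{int}S\text{ and }0\ne v\in S^*. \tag{1}$$

Put $F(z)=\operatorname{Re}f(z,\bar z)$, $G(z)=g(z,\bar z)$ and $G_k(z)=G(z)\cdot u_k$. The feasible set is $Y=\{z\in X: G_k(z)\ge 0,\ k=1,\dots,p\}$.

Throughout, $z^0\in Y$, the functions $f$ and $g$ are differentiable at $(z^0,\bar z^0)$, and all derivatives are taken at that point. For $g$ this means that

$$G(z^0+h)=G(z^0)+Dh+o(\|h\|),\qquad Dh=(\nabla_zg)^Th+(\nabla_{\bar z}g)^T\bar h, \tag{2}$$

and similarly for $f$. The adjoint of the real-linear map $D$, defined by $Dh\cdot v=h\cdot D^*v$, is

$$D^*v=(\overline{\nabla_zg})\,v+(\nabla_{\bar z}g)\,\bar v .$$

Set $a_0=-(\overline{\nabla_zf}+\nabla_{\bar z}f)$ and $a_k=D^*u_k$ for $k=1,\dots,p$. Then

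$$\begin{aligned}F(z^0+h)&=F(z^0)-a_0\cdot h+o(\|h\|),\\ G_k(z^0+h)&=G_k(z^0)+a_k\cdot h+o(\|h\|).\end{aligned} \tag{3}$$

Let $E=\{k\in\{1,\dots,p\}: G_k(z^0)=0\}$. Let $I$ consist of those $k\in E$ for which $g$ is *pseudo-convex at $z^0$ with respect to $H_k$*, that is,

$$z\in X,\quad a_k\cdot(z-z^0)\ge0\quad\Longrightarrow\quad G_k(z)\ge0. \tag{4}$$

Let $J=E\setminus I$.

DEFINITION 1. a) *A vector $d$ is attainable if there is an arc $b:[0,\varepsilon[\,\to Y$, $\varepsilon>0$, differentiable at $0$, with $b(0)=z^0$ and $b'(0)=d$.*

b) *The function $g$ is concave at $z^0$ with respect to $S$ if*

$$G(z^0+t(z-z^0))-(1-t)G(z^0)-tG(z)\in S$$

*whenever $z\in X$, $0\le t\le1$ and $z^0+t(z-z^0)\in X$.*

In b), divide by $t$ and let $t\downarrow0$. Since $X$ is open and $S$ is a closed cone, concavity at $z^0$ gives

$$G(z^0)+D(z-z^0)-G(z)\in S\quad\text{for all }z\in X. \tag{5}$$

## 2. A Fritz John Multiplier of Largest Support

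DEFINITION 2. *Let $K=\{0\}\cup E$. A multiplier is a family $\lambda=(\lambda_k)_{k\in K}$ of nonnegative numbers with $\sum_{k\in K}\lambda_ka_k=0$. Its support is $\{k:\lambda_k>0\}$.*

The zero family is allowed and $K$ is finite, so there is a multiplier whose support has the largest possible size.

THEOREM 1. *In the setting of Section 1, let $z^0$ be a local minimum point of* (P) *and let $\lambda$ be a multiplier of largest support. If $\lambda_0=0$, then*

a) *some vector $d$ satisfies $a_k\cdot d\ge0$ for all $k\in E$ but is not attainable;*

b) *$\lambda_j>0$ for some $j\in J$.*

*Proof.* Let $T$ be the support of $\lambda$, so that $0\in K\setminus T$. The set

$$Q=\operatorname{conv}\{a_k:k\in K\setminus T\}+\operatorname{span}_{\mathbf R}\{a_k:k\in T\}$$

is nonempty and convex. It is closed, being the sum of a compact set and a subspace. Let $d=\sum_{k\in K}\mu_ka_k$ be its point of least norm, where the $\mu_k$ with $k\notin T$ are nonnegative and have sum $1$. Then $d\neq0$, since otherwise $\mu+N\lambda$ would, for large $N$, be a multiplier with support larger than $T$.

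For $x\in Q$ and $0<t\le1$ we have $\|d+t(x-d)\|^2\ge\|d\|^2$. Expanding and letting $t\downarrow0$ gives $x\cdot d\ge\|d\|^2>0$. Take $x=a_k$ if $k\notin T$, and $x=d+a_k$ if $k\in T$. This yields

$$a_k\cdot d>0\quad(k\in K\setminus T),\qquad a_k\cdot d\ge0\quad(k\in T). \tag{6}$$

a) The required inequalities are contained in (6). If $d$ were attained by an arc $b$, then (3) and (6) would give

$$F(b(t))=F(z^0)-t\,a_0\cdot d+o(t)<F(z^0)$$

for small $t>0$, contrary to local minimality.

b) Suppose that $T\cap J=\emptyset$. For small $t>0$ the point $z^0+td$ lies in $X$ and satisfies $G_k(z^0+td)\ge0$ for every $k=1,\dots,p$. For $k\in J$ this follows from (3) and (6), for $k\in I$ from (4) and (6), and for $k\notin E$ from (3) and $G_k(z^0)>0$. Thus the arc $b(t)=z^0+td$ attains $d$, which has just been excluded. ∎

The verification in b) is the usual linearization argument; compare [5, Theorem 1] and [8].

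## 3. The Seven Constraint Qualifications

The following are the seven alternative hypotheses of [5, Theorem 4], in the same order and in the notation of Section 1.

(i) *Arrow–Hurwicz–Uzawa CCQ.* Some $w\in\mathbf C^n$ satisfies $a_k\cdot w>0$ for $k\in J$ and $a_k\cdot w\ge0$ for $k\in I$.

(ii) *Kuhn–Tucker CCQ* [1]. Every $d$ with $Dd\in\bigcap_{k\in E}H_k$, that is, with $a_k\cdot d\ge0$ for all $k\in E$, is attainable.

(iii) *Reverse concave CCQ.* $J=\emptyset$.

(iv) *Weak CCQ.* The only $v\in S^*$ with $D^*v=0$ and $G(z^0)\cdot v=0$ is $v=0$.

(v) *Slater's CCQ, with concavity.* Some $z\in X$ has $G(z)\in\operatorname{int}S$, and $g$ is concave at $z^0$ with respect to $S$.

(vi) *Strict CCQ, with concavity.* There are distinct $z^1,z^2\in Y$ and $t\in\,]0,1[$ such that $z=(1-t)z^1+tz^2\in X$ and

$$G(z)-(1-t)G(z^1)-tG(z^2)\in\operatorname{int}S,$$

and $g$ is concave at $z^0$ with respect to $S$.

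(vii) *Karlin's CCQ, with concavity.* No nonzero $v\in S^*$ satisfies $G(z)\cdot v\le0$ for all $z\in X$. Moreover, $X$ is convex and $g$ is concave with respect to $S$ at every point of $X$.

The conjugation bars in formulas (25)–(27) and (41) of [5], and the factor $v$ in the third term of (41), are read here as the expansion (2) dictates.

## 4. The Kuhn–Tucker Theorem

THEOREM 2 (Duca [5, Theorem 4]). *Let $X\subseteq\mathbf C^n$ be open and let the polyhedral cone $S=\bigcap_{k=1}^pH_k$ have nonempty interior. Suppose that $z^0\in Y$ is a local minimum point of* (P)*, that $f$ and $g$ are differentiable at $(z^0,\bar z^0)$, and that at least one of* (i)–(vii) *holds. Then some $v\in\big(\bigcap_{k\in E}H_k\big)^*\subseteq S^*$ satisfies*

$$\overline{\nabla_zf}+\nabla_{\bar z}f-(\overline{\nabla_zg})\,v-(\nabla_{\bar z}g)\,\bar v=0,\qquad \operatorname{Re}\langle g(z^0,\bar z^0),v\rangle=0. \tag{7}$$

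*Proof.* Take a multiplier $\lambda$ of largest support and put $u=\sum_{k\in E}\lambda_ku_k$. By the definitions,

$$u\in\Big(\bigcap_{k\in E}H_k\Big)^*\subseteq S^*,\qquad \lambda_0a_0+D^*u=0,\qquad G(z^0)\cdot u=0. \tag{8}$$

If $\lambda_0>0$, then $v=u/\lambda_0$ satisfies (7). We suppose that $\lambda_0=0$ and show that all seven conditions fail.

Theorem 1 a) is the negation of (ii). Theorem 1 b) gives $j\in J$ with $\lambda_j>0$, so (iii) fails. So does (i), since a vector $w$ as in (i) would give

$$0=\sum_{k\in E}\lambda_k\,a_k\cdot w\ge\lambda_j\,a_j\cdot w>0 .$$

For $s\in\operatorname{int}S$ we have $s\cdot u\ge\lambda_j\,s\cdot u_j>0$ by (1). Hence $u\ne0$, and (8) shows that (iv) fails.

Each of (v)–(vii) includes concavity at $z^0$, and hence (5). Taking the product of (5) with $u$ and using (8), we obtain

$$G(z)\cdot u\le0\quad\text{for all }z\in X.$$

This contradicts (vii). By (1), it also shows that no $G(z)$ lies in $\operatorname{int}S$. That contradicts (v), and also (vi), where $G(z)\in S+\operatorname{int}S\subseteq\operatorname{int}S$. ∎

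*Remark 1.* The assumption $\operatorname{int}S\neq\emptyset$ was not used in cases (i)–(iii). With that assumption and no qualification, the same $\lambda$ gives the Fritz John theorem [5, Theorem 2]. Indeed, (8) holds, and if $\lambda_0=0$ then $\sum_{k\in J}\lambda_ku_k\ne0$ by Theorem 1 b) and (1).

*Remark 2.* The proof in [5] imports a linear and a convex theorem of the alternative. It reduces the seven cases to (i) and (ii) through two lemmas of implications between the qualifications, and then treats those two cases separately.

That route can be shortened with a modern proof of Farkas' lemma, such as Kager's [7], but it still has four stages:

1. Prove that a finitely generated cone is closed.
2. Project onto that cone to obtain a descent direction.
3. Separate a second time to extract an inward direction from (iv) or (vii).
4. Perturb the first direction by the second.

In the proof above, the single projection onto $Q$ replaces all four. Maximality of the support makes the inequalities (6) strict wherever the multiplier vanishes, so the direction needs no correction. The qualifications are then tested directly on $\lambda$ and $d$.

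Other short proofs of multiplier rules for real programs are given in [2], [3], [6] and [9]. For example, [2] uses a generalization of Farkas' lemma, [6] gives the rule in Fritz John form, and [9] assumes continuous differentiability and linearly independent active gradients. To our knowledge, none of them covers all of (i)–(vii).
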